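# A Short Proof of a Corrected Stabilization Criterion for Discrete-time NCSs with Input Delay and Markovian Packet Losses: Hold-Input Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof, in corrected form, of the criterion of Li, Li and Zhang for mean-square stabilization under input delay, Markovian packet losses and hold-input compensation. Assume a positive definite control weight and an exactly observable semi-definite state weight. Then the system is stabilizable if and only if the coupled algebraic Riccati-type equations have a solution for which a certain quadratic form is positive. This condition is their matrix inequality with conditional expectations inserted. A correction is unavoidable, since a stabilizable scalar plant violates the original inequality. That inequality is still sufficient when the matrices inverted in the equations are positive definite, and it is necessary for independent losses. The optimal controller, a corrected optimal cost and the finite-horizon theorem are also obtained. The proof rests on the nilpotency of the delay line and one triangular change of controls.

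## 1 Introduction

In a networked control system (NCS), commands may reach the actuator late or not at all. After a loss, the actuator can apply zero or keep its previous value. Schenato [8] compared these strategies and found that neither is always better. Zacchia Lun et al. [9] studied a compensator containing both over Markovian channels.

Without delay, Markovian losses lead to the theory of Markov jump linear systems (MJLSs), for which see Costa et al. [6]. Matei et al. [7] solved the linear quadratic (LQ) problem when the mode is observed one step late. For input delay with multiplicative noise, Zhang et al. [5] characterized stabilizability by Riccati-type equations of the size of the plant. Han et al. [3,4] carried this approach to MJLSs, and Li et al. [2] to the zero-input strategy. Li, Li and Zhang [1] treated the hold-input strategy. Their main result, Theorem 2 of [1], characterizes stabilizability by coupled algebraic Riccati-type equations (CAREs) and a matrix inequality.

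The proofs in [1–4] solve the forward and backward equations of a maximum principle by a long induction. For the infinite horizon, a delay-free lifting is then used to prove convergence, and a Lyapunov functional to prove stability. The lifting alone gives a criterion quickly, but in terms of a larger Riccati equation. The difficulty is to pass between that equation and the CAREs with their positivity condition.

This paper makes that passage directly. First, the delay line empties in $d$ steps, so the CAREs are the lifted equation iterated $d$ times. Second, one triangular change of controls identifies the positivity condition and the optimal cost. No maximum principle, costate induction or finite-horizon Riccati-type equation is needed for the main theorem. Finally, we show that Theorem 2 of [1] is false as printed: its inequality is not necessary, and its cost formula omits terms. We therefore prove a corrected equivalence under the same assumptions, and deduce the printed sufficiency under the positivity convention used in [1]. All comparisons refer to the 2020 arXiv version of [1]; the journal text has not been compared.

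Lifting, completion of squares and value iteration are standard [6,7]. Blocks of the lifted solution were matched with the gains through costates in [1,4]. The triangular relations (16) and the form (18) have counterparts in [2,3], as a definition and as a finite-horizon cost. No result from these papers is assumed below.

Section 2 states the problem, Section 3 the results, and Section 4 the counterexample. Section 5 concludes. The proofs are in the Appendices.

*Notation:* A prime denotes transposition and $|\cdot|$ the Euclidean norm. Let $\mathcal G_k=\sigma(\theta_0,\dots,\theta_{k-1})$, with $\mathcal G_0$ trivial, and $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal G_k]$; this is $\mathbb E_{k-1}$ in [1]. Relations between random quantities hold almost surely.

## 2 Problem Statement and Preliminaries

Let $\theta_k\in\{0,1\}$ be a Markov chain with transition probabilities $\xi_{ij}$, where $\theta_k=1$ means that the packet due at time $k$ arrives. For a delay $d\ge1$, consider

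$$x_{k+1}=Ax_k+Bu^a_{k-d},\qquad u^a_{k-d}=\theta_ku_{k-d}+(1-\theta_k)u^a_{k-d-1},\tag{1}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. Setting $z_k=(x_k,u^a_{k-d-1})$ gives the augmented model on which the equations of [1] are based:

$$z_{k+1}=A_kz_k+B_ku_{k-d},\qquad A_k=\begin{bmatrix}A&(1-\theta_k)B\\0&(1-\theta_k)I\end{bmatrix},\quad B_k=\theta_k\begin{bmatrix}B\\I\end{bmatrix}.\tag{2}$$

Write $\Phi_{t,k}=A_{t-1}\cdots A_k$, with $\Phi_{k,k}=I$. The initial data $z_0,u_{-1},\dots,u_{-d}$ and the initial mode $\theta_{-1}$ are deterministic and arbitrary. A control is *admissible* if each $u_k$ is $\mathcal G_k$-measurable. The cost is

$$J=\mathbb E\sum_{k=0}^\infty\big(z_k'Qz_k+u_{k-d}'Ru_{k-d}\big).\tag{3}$$

Let $y_k=(z_k,u_{k-1},\dots,u_{k-d})$, with blocks numbered $0,\dots,d$. As in [2], the system is *mean-square stabilizable* if some linear feedback $u_k=-L(\theta_{k-1})y_k$ gives $\mathbb E(|z_k|^2+|u_k|^2)\to0$ for all initial data and both initial modes.

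**Problem 1.** Find an admissible control that stabilizes (2) and minimizes (3).

Let $I_j$ be the block column with the identity in block $j$ and zeros elsewhere. Then $y_{k+1}=C_ky_k+Du_k$, where $D=I_1$ and

$$C_kI_0=I_0A_k,\qquad C_kI_j=I_{j+1}\quad(1\le j<d),\qquad C_kI_d=I_0B_k.\tag{4}$$

Below, $X_k,P_k,\Gamma_k$ are symmetric, $\Gamma_k$ is invertible, and $M_k=[M_k^0,\dots,M_k^d]$. All are functions of $k$ and $\theta_{k-1}$. Put $K_k=\Gamma_k^{-1}M_k=[K_k^0,\dots,K_k^d]$, $X_k^{ij}=I_i'X_kI_j$ and $\mathcal Q=I_0QI_0'$. The Riccati equation of the lifted system is

$$X_k=\mathcal Q+\mathbb E_k[C_k'X_{k+1}C_k]-M_k'K_k,\tag{5}$$

$$\Gamma_k=R+\mathbb E_k[D'X_{k+1}D],\qquad M_k=\mathbb E_k[D'X_{k+1}C_k].\tag{6}$$

Set $c_k=z_k'Qz_k+u_k'Ru_k$ and $e_k=u_k+K_ky_k$. Under (5)–(6), expanding $y_{k+1}$ gives, for every admissible control,

$$c_k+\mathbb E_k[y_{k+1}'X_{k+1}y_{k+1}]=y_k'X_ky_k+e_k'\Gamma_ke_k.\tag{7}$$

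Summing yields

$$\mathbb E\Big[\sum_{k<T}c_k+y_T'X_Ty_T\Big]=y_0'X_0y_0+\mathbb E\sum_{k<T}e_k'\Gamma_ke_k.\tag{8}$$

## 3 Main Results

Two algebraic lemmas serve both horizons. Theorem 2 uses these lemmas but not Theorem 1.

### 3.1 LQ Optimal Control in Finite Horizon Case

For $N\ge d$ and $Q,R,P_{N+1}\ge0$, let

$$J_N=\mathbb E\Big[\sum_{k=0}^N\big(z_k'Qz_k+u_{k-d}'Ru_{k-d}\big)+z_{N+1}'P_{N+1}z_{N+1}\Big].\tag{9}$$

**Problem 2.** Minimize (9) over admissible $u_0,\dots,u_{N-d}$.

Indexed by the time at which the control is chosen, the coupled difference Riccati-type equations (CDREs) of [1] are

$$P_k=Q+\mathbb E_k[A_k'P_{k+1}A_k]-(M_k^0)'K_k^0,\tag{10}$$

$$\Gamma_k=R+\mathbb E_k\Big[B_{k+d}'P_{k+d+1}B_{k+d}-\sum_{s=1}^d(M^s_{k+s})'K^s_{k+s}\Big],\tag{11}$$

$$M_k^0=\mathbb E_k\Big[B_{k+d}'P_{k+d+1}\Phi_{k+d+1,k}-\sum_{s=1}^d(M^s_{k+s})'K^0_{k+s}\Phi_{k+s,k}\Big],\tag{12}$$

$$M_k^j=\mathbb E_k\Big[B_{k+d}'P_{k+d+1}\Phi_{k+d+1,k+d+1-j}B_{k+d-j}-\sum_{s=1}^d(M^s_{k+s})'K^{j+s}_{k+s}\Big].\tag{13}$$

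Here $1\le j\le d$ in (13), and $K_t^j:=K_t^0\Phi_{t,t+d+1-j}B_{t+d-j}$ for $j>d$. For $k\ge d$, the auxiliary matrices $F_k^s$ are functions of $k$ and $\theta_{k-d},\dots,\theta_{k-1}$ satisfying

$$F_k^1=\mathbb E_k[A_k'P_{k+1}B_k]-\sum_{r=1}^dF_k^{r+1}K^r_{k-d+r},\tag{14}$$

$$F_k^{s+1}=\mathbb E_k[A_k'F^s_{k+1}]\quad(1\le s\le d),\qquad F_k^{d+1}=(M_k^0)'.\tag{15}$$

**Lemma 1.** *Let (5) hold and put $P_k=X_k^{00}$.*

*(a) Equation (10) holds.*

*(b) Equations (6) are equivalent to (11)–(13).*

*(c) Suppose that (6) also holds. Then (14)–(15) are satisfied by $F_k^{d+1}=(M_k^0)'$ and the unique solution of the triangular system*

$$F_k^{s+1}+\sum_{r=s+1}^{d-1}F_k^{r+1}K^{r-s}_{k-d+r}=X_k^{0,d-s},\qquad0\le s<d.\tag{16}$$

*Conversely, if (14)–(15) hold for all $k\ge d$, so does (16).*

*On a finite horizon, (a), (b) and the first part of (c) hold whenever the times involved lie in the horizon.*

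Proof. See Appendix A.

For $k\ge d$, $0\le s<d$ and $t=k-d+s$, split $e_t=v_{k,s}+\Gamma_t^{-1}w_{k,s}$, where

$$v_{k,s}=u_t+\sum_{j=1}^sK_t^ju_{t-j},\qquad w_{k,s}=M_t^0z_t+\sum_{j=s+1}^dM_t^ju_{t-j}.\tag{17}$$

Abbreviate $v_s=v_{d,s}$ and $w_s=w_{d,s}$. The map $(u_0,\dots,u_{d-1})\mapsto(v_0,\dots,v_{d-1})$ is triangular with identity diagonal, so it is a bijection of admissible tuples. Neither $w_s$ nor $z_0,\dots,z_d$ depends on the controls $u_k$ with $k\ge0$.

For a $\mathcal G_d$-measurable vector $\zeta\in\mathbb R^{n+m}$, define

$$\mathcal V(\zeta)=\mathbb E\Big[\zeta'P_d\zeta-\sum_{s=0}^{d-1}\hat\zeta_s'\Gamma_s^{-1}\hat\zeta_s\Big],\qquad\hat\zeta_s=\mathbb E_s[(F_d^{s+1})'\zeta].\tag{18}$$

**Lemma 2.** *Let (5), (6) and (16) hold, with $P_k=X_k^{00}$. For admissible $u_0,\dots,u_{d-1}$ and $\eta=(\zeta,u_{d-1},\dots,u_0)$,*

$$\mathbb E\Big[\sum_{s<d}u_s'Ru_s+\eta'X_d\eta\Big]=\mathcal V(\zeta)+\mathbb E\sum_{s<d}(v_s+\Gamma_s^{-1}\hat\zeta_s)'\Gamma_s(v_s+\Gamma_s^{-1}\hat\zeta_s).\tag{19}$$

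*Moreover, for all initial data,*

$$\mathbb E_s[(F_d^{s+1})'z_d]=w_s,\qquad y_0'X_0y_0=\mathbb E\sum_{k<d}z_k'Qz_k+\mathcal V(z_d).\tag{20}$$

Proof. See Appendix A.

**Theorem 1.** *Run the CDREs backward from $P_{N+1}$ and $F^s_{N+1}=0$, with $M_k=0$ and $\Gamma_k=I$ for $N-d<k\le N$. Problem 2 has a unique solution if and only if this recursion gives $\Gamma_k>0$ for $k=N-d,\dots,0$. The optimal control is then*

$$u_k=-\Gamma_k^{-1}\Big(M_k^0z_k+\sum_{j=1}^dM_k^ju_{k-j}\Big),\tag{21}$$

*and the optimal cost is*

$$\mathbb E\Big[\sum_{k=0}^{d-1}\big(z_k'Qz_k+u_{k-d}'Ru_{k-d}\big)+z_d'P_dz_d-z_d'\sum_{s=0}^{d-1}F_d^{s+1}\Gamma_s^{-1}w_s\Big].\tag{22}$$

*Along the optimal trajectory, define $\lambda_N=P_{N+1}z_{N+1}$ and $\lambda_{k-1}=Qz_k+\mathbb E_k[A_k'\lambda_k]$. For $d\le k\le N$, one has $Ru_{k-d}+\mathbb E_{k-d}[B_k'\lambda_k]=0$ and*

$$\lambda_{k-1}=P_kz_k-\sum_{s=0}^{d-1}F_k^{s+1}\Gamma_{k-d+s}^{-1}w_{k,s}.\tag{23}$$

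Proof. See Appendix B.

### 3.2 Optimal Control in Infinite Horizon Case

**Assumption 1.** $Q\ge0$ and $R>0$.

**Assumption 2** (exact observability). For either initial mode, a deterministic $z$ with $Q^{1/2}\Phi_{k,0}z=0$ for all $k\ge0$ is zero.

A *solution of the CAREs* is a stationary solution of (10)–(15), valid for both initial modes. Thus $P_k=P(\theta_{k-1})$, likewise for $\Gamma_k$ and $M_k$, and $F_k^s$ is a fixed function of $\theta_{k-d},\dots,\theta_{k-1}$.

**Remark 1.** The index $l_s$ of [1] is $\theta_{s-1}$. The sums printed in its CAREs and in its version of (14) have one more term than the sums in its CDREs. Since [1] derives the CAREs as limits of the CDREs, we use the range of the latter, as does [2]. The boundary condition in (15) is the relation asserted in Lemma 1 of [1]. It replaces a finite-horizon terminal condition repeated in the theorem there.

**Theorem 2.** *Under Assumptions 1 and 2, system (2) is mean-square stabilizable if and only if the CAREs have a solution such that, for both initial modes,*

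$$\mathcal V(\zeta)>0\quad\text{for every }\mathcal G_d\text{-measurable }\zeta\text{ that is not almost surely zero}.\tag{24}$$

*This solution is unique and satisfies $P>0$ and $\Gamma\ge R$. The controller (21) is stabilizing and is the unique minimizer of (3) among all admissible controls. The optimal cost is (22).*

Proof. See Appendix C.

The inequality printed in [1] is (24) without the conditional expectations. It requires, along every path of modes,

$$\Pi:=P_d-\sum_{s=0}^{d-1}F_d^{s+1}\Gamma_s^{-1}(F_d^{s+1})'>0.\tag{25}$$

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(a) If a solution of the CAREs satisfies $\Gamma>0$ and (25) for both initial modes, then the system is mean-square stabilizable and all conclusions of Theorem 2 hold for this solution.*

*(b) If the losses are independent, that is, $\xi_{0j}=\xi_{1j}$, the existence of such a solution is also necessary.*

Proof. See Appendix C.

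**Remark 2.** The condition $\Gamma>0$ is not listed in Theorem 2 of [1], but the sufficiency proof there uses it without derivation. We do not claim that it can be dropped from Corollary 1(a). Theorem 2 above assumes only invertibility.

**Remark 3.** Condition (24) is a matrix inequality of order at most $2^d(n+m)$. For $d=1$ and $\Gamma>0$, write $F_1^1=F(\theta_0)$. By Schur complements, (24) at initial mode $i$ says that $P(j)>0$ whenever $\xi_{ij}>0$, and

$$\Gamma(i)>\sum_{j:\,\xi_{ij}>0}\xi_{ij}F(j)'P(j)^{-1}F(j).$$

Condition (25) instead requires $\Gamma(i)>F(j)'P(j)^{-1}F(j)$ for each such $j$. The necessity proof in [1] drops the expectations after taking $z_d$ deterministic, although the matrices $F_d^s$ remain random.

**Remark 4.** For $d=0$, take $y_k=z_k$, $C_k=A_k$ and $D=B_k$. Then $X=P$, the lemmas are unnecessary, and Appendix C gives the criterion $P>0$.

## 4 Numerical Example

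Take $n=m=d=1$, $A=B=R=1$, $Q=I$, $\xi_{11}=1$ and $\xi_{01}=p$, where $0<p\le1/21$. Both assumptions hold. Write $y=(x,a,g)$. In the absorbing mode 1, the next lifted state is $(x+g,g,u)$. Substitution shows that (5)–(6) in this mode have the nonnegative solution

$$y'X(1)y=x^2+a^2+g^2+2(x+g)^2,$$

with feedback $u=-(x+g)/2$. Hence $P(1)=\operatorname{diag}(3,1)$ and $F(1)=(2,0)'$.

*The system is stabilizable.* Use this feedback in mode 1 and $u=0$ in mode 0. The time to absorption is geometric, the state grows at most linearly until then, and the remaining cost is $y'X(1)y$. The total cost is therefore finite, and Step 1 of Appendix C gives stability.

*No solution of the CAREs satisfies (25), whatever the sign of $\Gamma$.* Suppose one does. From initial mode 1 nothing is random, so (25) gives (24) for that mode. Steps 2 and 3 of Appendix C, applied to this one-mode system, force the above $X(1)$.

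Put $\gamma=\Gamma(0)$. Equations (5)–(6) give $M^1(0)=2p$ and $X^{11}(0)=4p-4p^2/\gamma$. Since $X^{11}(1)=3$,

$$\gamma=1+3p+(1-p)\Big(4p-\frac{4p^2}{\gamma}\Big).$$

A negative $\gamma$ would make the right side positive. Thus $0<\gamma<1+7p\le4/3$. On the path $(\theta_{-1},\theta_0)=(0,1)$, which has probability $p$,

$$\Pi=\operatorname{diag}(3-4/\gamma,\;1)$$

has a negative entry. This is a contradiction.

*The cost formula also needs correction.* The formula printed in [1] is $z_0'P_0z_0$ plus nonnegative terms. For $\theta_{-1}=1$, $z_0=(1,0)'$ and $u_{-1}=-1/2$, it is at least $3$. The optimal cost is $u_{-1}^2+y_0'X(1)y_0=2$.

**Remark 5.** The failure does not depend on having an absorbing mode. The optimal value is lower semicontinuous in $(\xi_{ij})$, being a supremum of finite-horizon values. It is also upper semicontinuous, because a fixed stabilizing feedback keeps a uniform geometric decay under small perturbations and so has continuous cost. The negative entry therefore persists for small $\xi_{10}>0$. By Corollary 1(a) and uniqueness, no solution with $\Gamma>0$ then satisfies (25).

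## 5 Conclusion

The Riccati-type equations for hold-input NCSs are the lifted Riccati equation iterated over the length of the delay. Together with one triangular change of controls, this gives the finite-horizon solution and, under Assumptions 1 and 2, the exact stabilization criterion (24). The pathwise inequality (25) is sufficient when $\Gamma>0$ and necessary for independent losses, but it is not necessary for general Markovian losses.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $\Psi_{t,k}=C_{t-1}\cdots C_k$. By (4), $\Psi_{k+s,k}I_0=I_0\Phi_{k+s,k}$, and for $1\le j\le d$,

$$\Psi_{k+s,k}I_j=\begin{cases}I_{j+s},&j+s\le d,\\ I_0\Phi_{k+s,k+d+1-j}B_{k+d-j},&j+s>d.\end{cases}\tag{A.1}$$

In particular, $K_{k+s}\Psi_{k+s,k}I_j=K_{k+s}^{j+s}$, and $\Psi_{k+d,k}$ maps into block 0.

(a) This is block $(0,0)$ of (5).

(b) Iterate (5) $d$ times from time $k+1$ and multiply on the left by $D'$. We have $\Psi_{k+s,k+1}D=I_s$ for $1\le s\le d$ and $\Psi_{k+d+1,k+1}D=I_0B_{k+d}$. The terms containing $\mathcal Q$ therefore vanish, leaving

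$$D'X_{k+1}=\mathbb E_{k+1}\Big[B_{k+d}'P_{k+d+1}I_0'\Psi_{k+d+1,k+1}-\sum_{s=1}^d(M^s_{k+s})'K_{k+s}\Psi_{k+s,k+1}\Big].$$

Multiply on the right by $D$, $C_kI_0$ or $C_kI_j$ and apply $\mathbb E_k$. By (A.1), the right sides of (6) become those of (11), (12) and (13).

(c) Block row 0 of (5), together with (6), gives

$$\begin{aligned}
X_k^{0d}+(M_k^0)'K_k^d&=\mathbb E_k[A_k'P_{k+1}B_k],\\
X_k^{0j}+(M_k^0)'K_k^j&=\mathbb E_k[A_k'X_{k+1}^{0,j+1}]\qquad(1\le j<d),\\
(M_k^0)'&=\mathbb E_k[A_k'X_{k+1}^{01}].
\end{aligned}$$

Set $F_k^{d+1}=(M_k^0)'$. For $0\le s<d$, let $\rho_k^s$ be the left side of (16) minus its right side, and let $\delta_k^s=\mathbb E_k[A_k'F_{k+1}^{s+1}]-F_k^{s+2}$. Put $\rho_k^d=0$.

By the first relation above, (14) says $\rho_k^0=0$. Equation (15) says that all $\delta_k^s$ vanish. The other two relations give

$$\mathbb E_k[A_k'\rho_{k+1}^s]-\rho_k^{s+1}=\delta_k^s+\sum_{r=s+1}^{d-1}\delta_k^rK^{r-s}_{k-d+r+1},$$

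since the gains on the right are $\mathcal G_k$-measurable. If all $\rho$ vanish, so do all $\delta$, by descending induction on $s$. If $\rho^0$ and all $\delta$ vanish at all times, so do all $\rho$, by ascending induction. ∎

**Proof of Lemma 2.** Comparing the coefficients of each control, (16) says

$$\sum_{s<d}X_k^{0,d-s}u_{k-d+s}=\sum_{s<d}F_k^{s+1}v_{k,s}.\tag{A.2}$$

Write $\eta=I_0\zeta+\eta^0$. Then $\eta^0$ is the state $y_d$ reached from $y_0=0$. On that trajectory $z_0=\dots=z_d=0$ and $e_s=v_s$ for $s<d$, so (8) gives

$$\mathbb E\Big[\sum_{s<d}u_s'Ru_s+(\eta^0)'X_d\eta^0\Big]=\mathbb E\sum_{s<d}v_s'\Gamma_sv_s.$$

By (A.2), the cross term is

$$\mathbb E[\zeta'I_0'X_d\eta^0]=\mathbb E\sum_{s<d}\zeta'F_d^{s+1}v_s=\mathbb E\sum_{s<d}\hat\zeta_s'v_s.$$

The remaining term is $\mathbb E[\zeta'P_d\zeta]$. Completing the squares proves (19).

Now take arbitrary initial data and $\zeta=z_d$. Substituting (19) into (8) with $T=d$ gives

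$$\mathbb E\sum_{k<d}z_k'Qz_k+\mathcal V(z_d)+\mathbb E\sum_{s<d}(v_s+\Gamma_s^{-1}\hat\zeta_s)'\Gamma_s(v_s+\Gamma_s^{-1}\hat\zeta_s)=y_0'X_0y_0+\mathbb E\sum_{s<d}e_s'\Gamma_se_s,$$

where $e_s=v_s+\Gamma_s^{-1}w_s$. This holds for all admissible $v$. The terms linear in $v$ give $\hat\zeta_s=w_s$. The two sums of squares then cancel, proving (20). ∎

## Appendix B. Proof of Theorem 1

The inputs $u_k$ with $N-d<k\le N$ do not affect $J_N$. Add $\mathbb E|u_k|^2$ for each of them, so that their unique optimal value is zero. This replaces $R$ by $I$ at those times, which does not affect the proofs in Appendix A.

Run (5)–(6) backward from $X_{N+1}=I_0P_{N+1}I_0'$. By (4), block columns $1,\dots,d-r$ of $X_{N+1-r}$ vanish. Hence $M_k=0$ and $\Gamma_k=I$ for $k>N-d$. By Lemma 1, the recursion reproduces the CDREs as long as the $\Gamma_k$ are invertible.

(⇐) If every $\Gamma_k>0$, then (8) with $T=N+1$ shows that $e_k=0$, which is (21), is uniquely optimal. Its cost is (22) by (20).

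(⇒) Suppose $\Gamma_k>0$ for all $k>t$. Backward induction in (7) gives $X_{t+1}\ge0$, so $\Gamma_t\ge0$. Given $u_0,\dots,u_t$, the least attainable cost is

$$\mathbb E\Big[\sum_{k\le t}c_k+y_{t+1}'X_{t+1}y_{t+1}\Big]$$

plus a constant. If $\Gamma_t$ is singular with positive probability, choose a $\mathcal G_t$-measurable $h$, not almost surely zero, with $\Gamma_th=0$. By (6), $Rh=0$ and $X_{t+1}Dh=0$. Replacing $u_t$ by $u_t+h$ leaves the displayed cost unchanged. Uniqueness therefore forces $\Gamma_t>0$.

Finally, along the optimal trajectory, (5)–(6) give

$$X_ky_k=\mathcal Qy_k+\mathbb E_k[C_k'X_{k+1}y_{k+1}],\qquad Ru_k+\mathbb E_k[D'X_{k+1}y_{k+1}]=0.$$

Block 0 of the first relation shows that $\lambda_{k-1}=I_0'X_ky_k$. Substituting the first relation $d$ times into the second and using (A.1) gives $Ru_k+\mathbb E_k[B_{k+d}'\lambda_{k+d}]=0$. Formula (23) follows from (A.2), because $v_{k,s}=-\Gamma_{k-d+s}^{-1}w_{k,s}$. ∎

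## Appendix C. Proofs of Theorem 2 and Corollary 1

**Step 1: every admissible control of finite cost satisfies $\sum_k\mathbb E|y_k|^2<\infty$.**

The matrices $\mathbb E\sum_{s=0}^T\Phi_{s,0}'Q\Phi_{s,0}$ increase with $T$, and by Assumption 2 their kernels have trivial intersection. For some $T$ they are therefore at least $\varepsilon I$, with $\varepsilon>0$, for both initial modes. The Markov property gives

$$\varepsilon\,\mathbb E|z_k|^2\le\mathbb E\sum_{s=0}^T|Q^{1/2}\Phi_{k+s,k}z_k|^2.$$

For $s\le T$, the difference $z_{k+s}-\Phi_{k+s,k}z_k$ is a combination of $u_{k-d},\dots,u_{k+s-1-d}$ with uniformly bounded coefficients. Hence, with $c$ independent of $k$,

$$\mathbb E|z_k|^2\le c\,\mathbb E\sum_{s=0}^T\big(z_{k+s}'Qz_{k+s}+|u_{k+s-d}|^2\big).$$

Sum over $k$ and use $R>0$.

**Step 2: a stationary solution $X\ge0$ of (5)–(6) solves Problem 1.**

By (6), $\Gamma\ge R$. By (8), the feedback $e_k=0$ has finite cost, so it is stabilizing by Step 1. For any control of finite cost, Step 1 also lets us pass to the limit in (8):

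$$J=\sum_{j=1}^du_{-j}'Ru_{-j}+y_0'X_0y_0+\mathbb E\sum_{k=0}^\infty e_k'\Gamma_ke_k.$$

Thus (21) is uniquely optimal. The optimal value determines $X$, so there is at most one such $X$.

If $z'X_0^{00}z=0$, the optimal trajectory from $y_0=I_0z$ has zero cost. Then $u_k=0$ and $Q^{1/2}\Phi_{k,0}z=0$ for all $k$, so $z=0$. Hence $X^{00}>0$.

**Step 3 (⇐).** Take a solution of the CAREs satisfying (24), and keep its $\Gamma$ and $M$ fixed. For a pair $Z=(Z(0),Z(1))$ of symmetric matrices, let $\mathcal TZ$ be the right side of (5) with $X_{k+1}=Z(\theta_k)$.

By (10), $Z^{00}=P$ implies $(\mathcal TZ)^{00}=P$. Also, $\mathcal T^dZ$ depends only on $Z^{00}$, because $\Psi_{k+d,k}$ maps into block 0. Consequently $X=\mathcal T^d(I_0PI_0')$ satisfies $X^{00}=P$ and

$$\mathcal TX=\mathcal T^d\big(\mathcal T(I_0PI_0')\big)=X.$$

This is (5), and Lemma 1 gives (6) and (16). By (20) and (24), $X\ge0$.

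Step 2 now gives stability, optimality, $P>0$ and $\Gamma\ge R$. The cost is (22) by (20). Since $X$ is unique and determines $P,\Gamma,M,F$, the solution of the CAREs satisfying (24) is unique.

**Step 4 (⇒).** Under a stabilizing feedback, $\mathbb E|y_T|^2$ is a nonnegative quadratic form in $y_0$ that tends to zero. For some $T$ it is therefore at most $\frac12|y_0|^2$ for both initial modes. The Markov property gives $\mathbb E|y_{k+T}|^2\le\frac12\mathbb E|y_k|^2$, so this feedback has finite cost.

Iterate (5)–(6) backward from zero, obtaining pairs $X^{(0)}=0,X^{(1)},\dots$. Induction using (7) shows that these are nonnegative and that the corresponding $\Gamma$ are at least $R$. By (8),

$$y_0'X^{(T)}(\theta_{-1})y_0=\min_u\mathbb E\sum_{k<T}c_k.$$

Thus $X^{(T)}$ is increasing and bounded. Since $\Gamma\ge R$ throughout, its limit $X\ge0$ is a stationary solution of (5)–(6). Lemma 1 turns it into a solution of the CAREs, and $P>0$ by Step 2.

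Given $\zeta$, choose the controls in (19) so that $v_s=-\Gamma_s^{-1}\hat\zeta_s$. Then

$$\mathcal V(\zeta)=\mathbb E\Big[\sum_{s<d}u_s'Ru_s+\eta'X_d\eta\Big]\ge0.$$

Equality forces every $u_s=0$, then $\mathbb E[\zeta'P_d\zeta]=0$, and hence $\zeta=0$. This proves (24) and completes the proof of Theorem 2. ∎

**Proof of Corollary 1.** (a) The matrix $\Gamma_s^{-1}$ is positive definite and $\mathcal G_s$-measurable. The conditional Jensen inequality therefore gives $\mathcal V(\zeta)\ge\mathbb E[\zeta'\Pi\zeta]$, so (25) implies (24).

(b) For independent losses, the iterates in Step 4 do not depend on the mode. Hence $P,\Gamma,M$, and by (16) also $F$, are deterministic. For deterministic $\zeta$ we then have $\mathcal V(\zeta)=\zeta'\Pi\zeta$, so (24) implies (25). ∎
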